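# Graph Neural Networks with Integral Lipschitz Filters: The Limits of Scalability Across Perturbed Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

A Graph Neural Network (GNN) that allocates wireless resources is usually trained on a small network and run on a large one. Garcia Camargo, Wang and Ribeiro justify this practice under two hypotheses: the network is close to a grid, and the filters are integral Lipschitz. We determine how much these hypotheses guarantee. We consider the four-neighbor grid with link gains within $\varepsilon\le 1/100$ of one, centered Gaussian inputs of bounded covariance, and GNNs of fixed depth that have one layer or an odd nonlinearity. Over filters of all orders, the worst mean-square error of transferring from $n$ nodes to a larger network has order
$$n^{-1/2}\log n+\sqrt{\varepsilon}\,n^{-1/4},$$
up to a factor $\sqrt{\log(1/\varepsilon)}$. The error floor of order $\varepsilon$ in existing bounds can thus be removed, and for fixed $\varepsilon>0$ the exact rate is $n^{-1/4}$. The lower bound comes from an explicit periodic path-loss network, chosen for each $n$. It necessarily uses filters of very high order, because we also show that order $K$ gives error $O(n^{-1/2}\log K)$. The upper bound $n^{-1/4}$ extends to unweighted random geometric graphs of fixed density and radius, with no reference to a grid.

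## 1. Introduction

GNNs are a standard parameterization for wireless resource allocation [4]. Their parameters do not depend on the number of users, so a policy fitted on a small network can be run on a large one. The question is how much its output changes.

A GNN alternates graph filters with pointwise nonlinearities. A common regularity condition on a filter $h$ is integral Lipschitz continuity, $|\lambda h'(\lambda)|\le C$ [5]. This condition allows arbitrarily sharp frequency selection near $\lambda=0$ and does not limit the order of the filter.

Transferability has been studied through graphons [6], manifolds [7] and graphops [8]. For wireless networks, Garcia Camargo, Wang and Ribeiro [1] compare a Random Geometric Graph (RGG) with a grid, and then move between grids as one does for convolutional networks [9]. Their sequels [2, 3] refine the argument. For a network within $\varepsilon$ of the four-neighbor grid, the latest bound on the mean-square error of transferring from $n$ nodes is, at fixed depth,
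$$O\big(\varepsilon+H^2(K/\sqrt n+K^2/n)\big).$$
Here $K$ is the filter order and $H$ is the $\ell_1$ norm of the coefficients [3, Theorem 3]. The first term does not vanish with $n$, and the second grows with the order. We know of no matching lower bounds.

We give upper and lower bounds for each of the three steps of [1], for inputs and nonlinearities satisfying Assumption 2.1 below. Between grids, the optimal dependence on the order is logarithmic (Theorem 1). Passing to the grid costs $\varepsilon\log(1/\varepsilon)+n^{-1/2}$ (Theorem 2). Our main result is that direct transfer between perturbed grids is cheaper (Theorem 3). Up to logarithms, $\varepsilon$ is replaced by the geometric mean of $\varepsilon$ and $n^{-1/2}$, and an example shows that nothing smaller is possible.

Several ideas come from spectral theory. Bounding the number of small eigenvalues through a determinant is the idea behind the results of Craig and Simon [10] and Lück [11]. We need a version that vanishes with $\varepsilon$. The Craig–Simon modulus of continuity is known to be optimal for one-dimensional Schrödinger operators [12]. Our example uses the domain walls of Su, Schrieffer and Heeger [13], the imaginary gauge transformation of Hatano and Nelson [14], and the relation between exponentially small eigenvalues and barrier heights [15]. What we add is an arrangement in which one boundary changes the spectrum at $\sqrt\varepsilon\,n^{1/4}$ scales at once.

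## 2. Graph Neural Networks on Perturbed Grids

Users are indexed by $\mathbb Z^2$, and a network is a symmetric matrix $\mathbf S$ of link gains. We compare two square windows $Q_n\subset Q_m$ with $n=B^2$ and $m=B'^2$ nodes, where $B\ge3$. The restrictions of $\mathbf S$ to them are $\mathbf S_n$ and $\mathbf S_m$, and $\sqcap$ restricts a signal from $Q_m$ to $Q_n$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

### 2.1. Graph Neural Networks

An $L$-layer GNN computes
$$\mathbf x_0=\mathbf x,\qquad \mathbf x_l=\sigma\big(h_l(\mathbf S)\mathbf x_{l-1}\big),\qquad \mathbf\Phi(\mathbf x,\mathbf S)=\mathbf x_L .$$

**Definition 2.1** (Integral Lipschitz filters). The class $\mathcal H_K$ consists of the real polynomials of degree less than $K$ with $|h(\lambda)|\le1$ and $|\lambda h'(\lambda)|\le1$ on $[-5,5]$. The union of these classes is $\mathcal H_\infty$.

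Both conditions are invariant under dilation, so normalizing $\mathbf S$ by a constant only rescales the interval.

**Assumption 2.1.** The input is centered Gaussian with covariance at most $\mathbf I$ and is independent of the network. The nonlinearity $\sigma$ is 1-Lipschitz, and it is odd if $L\ge2$.

This covers one layer with ReLU and any depth with $\tanh$. Proposition 3.1 shows what fails without the assumption.

### 2.2. Perturbed Grids and the Scalability Gap

Let $\mathbf G$ be the adjacency matrix of the four-neighbor grid.

**Definition 2.2.** For $0\le\varepsilon\le1/100$, an *$\varepsilon$-grid* is a network with the links of $\mathbf G$ and gains in $[1-\varepsilon,1+\varepsilon]$.

An $\varepsilon$-grid satisfies $\|\mathbf S_n-\mathbf G_n\|\le4\varepsilon$, so the exponent $\alpha$ of [1] corresponds to $\varepsilon\asymp n^{-\alpha/2}$. A *path-loss network* joins users at distance $d\le1.2$ with gain $d^{-2}$. Any path-loss network with $\|\mathbf S-\mathbf G\|\le\varepsilon$ is an $\varepsilon$-grid.

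Following [3], we measure the scalability gap
$$\Delta=\frac1n\,\mathbb E\,\big\|\sqcap\mathbf\Phi(\mathbf x,\mathbf S_m)-\mathbf\Phi(\sqcap\mathbf x,\mathbf S_n)\big\|^2 .$$
Let $\Delta_L^\star(n,K,\varepsilon)$ be its supremum over $\varepsilon$-grids, windows $Q_m\supset Q_n$, filters in $\mathcal H_K$, and the inputs and nonlinearities of Assumption 2.1.

The gap controls the loss $\mathcal L_n=n^{-1}\mathbb E\|\mathbf\Phi(\mathbf x,\mathbf S_n)-\mathbf y\|^2$ used in the proofs of [1], where the input and the target $\mathbf y$ are restricted to $Q_n$. Suppose that gains, input and target are jointly stationary. Comparing each window with the stationary output on the infinite network gives
$$\big|\sqrt{\mathcal L_n}-\sqrt{\mathcal L_m}\big|\le\sqrt{\Delta^\star_L(n,K,\varepsilon)}+\sqrt{\Delta^\star_L(m,K,\varepsilon)}.$$

## 3. Limits of Transferability in Wireless Networks

The lower bounds in Theorems 1–4 use one linear layer and white input. They depend only on the input covariance, so they also hold for independent random signs. We start with exact grids.

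**Theorem 1.** *For $2\le K\le\infty$,*
$$\frac{\log\min\{K,n\}}{\sqrt n}\lesssim\Delta_L^\star(n,K,0)\lesssim L^2\,\frac{\log\min\{K,n\}}{\sqrt n}.$$

*Proof.* See Appendix A.1. ∎

For these filters and inputs, a logarithm replaces the factor $H^2K$ of [1, 3]. We next compare a perturbed grid with the grid of the same size.

**Theorem 2.** *Let $0<\varepsilon\le1/100$. Let $\Gamma_L^\star$ be the supremum of $n^{-1}\mathbb E\|\mathbf\Phi(\mathbf x,\mathbf S_n)-\mathbf\Phi(\mathbf x,\mathbf G_n)\|^2$ over $\varepsilon$-grids and filters in $\mathcal H_\infty$, under Assumption 2.1. Then*
$$n^{-1/2}+\varepsilon\log(1/\varepsilon)\lesssim\Gamma^\star_L\lesssim L^2\big(n^{-1/2}+\varepsilon\log(1/\varepsilon)\big).$$

*Proof.* See Appendix A.2. ∎

Theorem 2 of [1] rests on an estimate of order $n^{1-\alpha}$ for this output error. Our bound is smaller when $\alpha<3/2$. When $\alpha>3/2$, our lower bound shows that the integral Lipschitz condition alone does not imply that estimate. It does not imply the $O(\varepsilon)$ estimate of [2, 3] either. The proofs in [1, 2] also use a Lipschitz bound that is uniform near $\lambda=0$.

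By Theorem 2, a triangle inequality through the grid must leave an error floor. A direct comparison avoids it.

**Theorem 3.** *For $0<\varepsilon\le1/100$ and $2\le K\le\infty$,*
$$\Delta^\star_L(n,K,\varepsilon)\lesssim L^2\min\left\{\frac{\log K}{\sqrt n},\ \frac{\log n}{\sqrt n}+\frac{\sqrt{\varepsilon\log(1/\varepsilon)}}{n^{1/4}}\right\},\tag{1}$$
$$\Delta^\star_L(n,K,\varepsilon)\gtrsim\min\left\{\frac{\log K}{\sqrt n},\ \frac{\log n}{\sqrt n}+\frac{\sqrt{\varepsilon}}{n^{1/4}}\right\}.\tag{2}$$
*Moreover, there is an absolute constant $C_0$ with the following property. If $\sqrt\varepsilon\,n^{1/4}\ge C_0\log n$, there are a stationary path-loss $\varepsilon$-grid and a filter in $\mathcal H_K$, with $\log K\le C_0\sqrt\varepsilon\,n^{1/4}$, such that for white input and every $m\ge C_0n$,*
$$\mathcal L_m-\mathcal L_n\gtrsim\frac{\sqrt\varepsilon}{n^{1/4}}\ \text{ for the target }\mathbf y=\mathbf x,\qquad \mathcal L_n-\mathcal L_m\gtrsim\frac{\sqrt\varepsilon}{n^{1/4}}\ \text{ for the target }\mathbf y=\mathbf 0.\tag{3}$$

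*Proof.* See Section 4 and Appendix A.3. ∎

For fixed $\varepsilon>0$ and $L$, the worst gap over all orders is $\Theta(n^{-1/4})$. In the scaling of [1], it is $n^{-\min\{1+\alpha,\,2\}/4}$ up to logarithms. Closeness to the grid therefore improves the exponent until $\alpha=1$ and no further.

For unweighted graphs, integrality of the adjacency matrix can replace closeness to a grid.

**Theorem 4.** *Let $\mathbf S_m$ be the adjacency matrix of a finite unweighted graph. Let $\mathbf S_n$ be that of an induced subgraph with $\ell$ links, joined to the rest by $b$ links. Suppose that Assumption 2.1 holds and that the bounds of Definition 2.1 hold on an interval containing $[-5,5]$ and the spectrum of $\mathbf S_m$. Then, for filters of any order,*
$$\mathbb E\big\|\sqcap\mathbf\Phi(\mathbf x,\mathbf S_m)-\mathbf\Phi(\sqcap\mathbf x,\mathbf S_n)\big\|^2\lesssim L^2\big(b+\sqrt{b\ell}\big).$$
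*For arbitrarily large $n$, there are unit-disk graphs of maximum degree three, with $\ell\lesssim n$ and $b\lesssim\sqrt n$, on which one filter makes the left side $\gtrsim n^{3/4}$.*

*Proof.* See Appendix A.4. ∎

In a uniform RGG of fixed density and radius, a window of area $n$ has $\mathbb Eb=O(\sqrt n)$ and $\mathbb E\ell=O(n)$. Its expected gap is therefore $O(L^2n^{-1/4})$.

Finally, neither the covariance bound nor oddness can be dropped from Assumption 2.1.

**Proposition 3.1.** *Allow all filters in $\mathcal H_\infty$ and all larger windows.*

*(a) On the exact grid, there is a bounded stationary input for which the worst gap of one linear layer is at least $1/12-o(1)$ as $n\to\infty$.*

*(b) For fixed $0<\varepsilon\le1/100$ and white Gaussian input, the worst gap of two ReLU layers on $\varepsilon$-grids is $\gtrsim\varepsilon^2$ for all large $n$.*

*Proof.* See Appendix A.5. ∎

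## 4. An Extremal Network

Fix an integer $T\ge3$ and reals $N\ge2$ and $\Lambda\ge8$ such that $\Lambda N$ is an even integer. Define a periodic function $\phi:\mathbb Z\to\mathbb R$ as follows. It starts at $\phi(1)=0$ and moves in steps of $\pm1/N$ through the turning values
$$\Lambda,\ -\Lambda,\ 2\Lambda,\ -2\Lambda,\ \dots,\ (T-1)\Lambda,\ -(T-1)\Lambda,\ T\Lambda,\ 0,$$
pausing for one step at each of them.

The sites split into runs of odd length, alternately ascending ($\tau_x=1$) and descending ($\tau_x=-1$), and
$$\phi(x+1)-\phi(x)=\frac{\tau_x+\tau_{x+1}}{2N}.$$
*Hill $j$* is the $j$th ascending run of a period together with the next descending run. Its *summit* is its pair of sites at height $j\Lambda$. For $j<T$, the first $j$ hills occupy the sites $1,\dots,p_j$. This length and the period $p$ are
$$p_j=j(2j+1)\Lambda N+2j,\qquad p=2T^2\Lambda N+2T .$$

The network is
$$\mathbf S=\mathbf D\mathbf G\mathbf D,\qquad \mathbf D=\operatorname{diag}\big(e^{(-1)^{x+y}\phi(x)}\big)_{(x,y)\in\mathbb Z^2}.\tag{4}$$
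Vertical gains equal one, and horizontal gains lie in $\{e^{-1/N},1,e^{1/N}\}$. With $N=2/\varepsilon$ this is an $\varepsilon$-grid. A uniform shift in $\{0,\dots,p-1\}\times\{0,1\}$ makes the gains stationary.

It is also a path-loss network. Put $\varsigma=\sinh\frac1{2N}$ and place user $(x,y)$ at
$$\Big(X_x-\tfrac12(-1)^{x+y}\tau_x\varsigma,\ \ y\sqrt{1-\varsigma^2}\Big),$$
where $X_{x+1}-X_x$ equals $\cosh\frac1{2N}$ if $\tau_x=\tau_{x+1}$ and equals $1$ otherwise. Vertical links have length one. Horizontal links have length $\exp\big((-1)^{x+y}(\tau_x+\tau_{x+1})/(4N)\big)$, which gives the gains in (4). Since $N\ge200$, all other distances exceed $1.2$.

The intuition is as follows. Each turning point carries a mode of nearly zero frequency. Consecutive modes are coupled with strengths proportional to $e^{-\Lambda},e^{-2\Lambda},e^{-3\Lambda},\dots$ They pair off starting from the strongest coupling, so a large network shows the odd powers. A window boundary changes the first pair, which changes the next, and so on through the window. This creates even powers at about $T\asymp\sqrt{\varepsilon B}$ scales, with about $B$ eigenvalues at each. One integral Lipschitz filter can select them all.

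## 5. Concluding Remarks

Under Assumption 2.1, closeness to a grid and integral Lipschitz continuity give vanishing transfer error for filters of every order. For a fixed perturbation size, the best possible rate is $n^{-1/4}$.

The bounds (1) and (2) still differ by up to $\sqrt{\log(1/\varepsilon)}$. Our extremal networks are designed for each $n$, and we do not know whether a uniform RGG attains the same rate. The results concern mean-square errors of the policy output rather than the sum rate.

## A. Appendix

### A.1. Proof of Theorem 1

#### A.1.1. From GNNs to Filters

Define
$$\mathcal E(h)=\|\sqcap h(\mathbf S_m)-h(\mathbf S_n)\sqcap\|_F^2 .$$
For one linear layer and white input, $n\Delta=\mathcal E(h)$. Padding with identity layers extends lower bounds to every $L$.

For upper bounds, let $\mathbf x_l$ and $\mathbf x_l'$ be the layer outputs on $Q_m$ and $Q_n$. For $l<L$, the vector $\mathbf x_l$ is an odd 1-Lipschitz function of a standard Gaussian vector. By the Gaussian Poincaré inequality, a real 1-Lipschitz function of such a vector has variance at most one. Hence $\mathbb E\,\mathbf x_l\mathbf x_l^{\mathsf T}\preceq\mathbf I$. Also,
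$$\|\sqcap\mathbf x_l-\mathbf x'_l\|\le\big\|\big(\sqcap h_l(\mathbf S_m)-h_l(\mathbf S_n)\sqcap\big)\mathbf x_{l-1}\big\|+\|\sqcap\mathbf x_{l-1}-\mathbf x'_{l-1}\| .$$
Minkowski's inequality gives
$$n\Delta\le L^2\max_l\mathcal E(h_l).\tag{5}$$
The same argument applies to the comparisons in Theorems 2 and 4.

#### A.1.2. Transferability of Filters across a Cut

Let $\mathcal N(\delta)=\sum_{\lambda\ne0}\delta^2/(\delta^2+\lambda^2)$, summed over the nonzero eigenvalues of $\mathbf S_n$ with multiplicity.

**Proposition A.1.** *Suppose that $b$ links, with gains at most 2, join $Q_n$ to the rest of $Q_m$. For $h\in\mathcal H_K$ and $0<\delta\le1/2$,*
$$\mathcal E(h)\lesssim\min\{b\log K,\ b\log(1/\delta)+\mathcal N(\delta)\}.$$
*The same holds for the graphs and filters of Theorem 4.*

*Proof.* Write $\mathbf S=\mathbf S_m$, and let $\mathbf S'$ be $\mathbf S$ with the $b$ links deleted. Then $\mathcal E(h)=\|\sqcap(h(\mathbf S)-h(\mathbf S'))\|_F^2$. The matrix $\mathbf S-\mathbf S'$ has rank at most $2b$ and squared Frobenius norm at most $8b$.

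First let $q$ be a Lipschitz function with $|q|\le1$ and $|q'(\lambda)|\le4/(|\lambda|+\delta)$. With $s=|\lambda|+|\mu|+\delta$,
$$|q(\lambda)-q(\mu)|\le16|\lambda-\mu|/s.\tag{6}$$
If $|\lambda-\mu|\ge s/4$, this follows from $|q|\le1$. Otherwise $|q'|\le16/s$ between the two points.

The functions $f_t(\lambda)=t/(t+\mathrm i\lambda)$ satisfy
$$\int_\delta^\infty|f_t(\lambda)-f_t(\mu)|^2\frac{dt}t\ge\int_s^\infty\frac{(\lambda-\mu)^2}{4t^3}\,dt=\frac{(\lambda-\mu)^2}{8s^2}.$$
For orthonormal eigenpairs $(\lambda_j,\mathbf u_j)$ of $\mathbf S$ and $(\mu_k,\mathbf v_k)$ of $\mathbf S'$, every function $f$ satisfies the standard identity
$$\|f(\mathbf S)-f(\mathbf S')\|_F^2=\sum_{j,k}|f(\lambda_j)-f(\mu_k)|^2\langle\mathbf u_j,\mathbf v_k\rangle^2 .$$
The matrix $f_t(\mathbf S)-f_t(\mathbf S')=-\mathrm it^{-1}f_t(\mathbf S)(\mathbf S-\mathbf S')f_t(\mathbf S')$ has rank at most $2b$ and norm at most 2. Its squared Frobenius norm is therefore at most $8b\min\{1,t^{-2}\}$. Integrating in $t$ gives
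$$\|q(\mathbf S)-q(\mathbf S')\|_F^2\lesssim b\log(1/\delta).\tag{7}$$

Bernstein's inequality [16] gives $|h'(\lambda)|\le K/\sqrt{25-\lambda^2}$ for $|\lambda|<5$. Together with $|\lambda h'|\le1$, this lets us take $q=h$ and $\delta=1/K$ in (7), which proves the first bound.

For the second bound, write
$$h=q+h(0)\mathbb 1_{\{0\}}+q_0,\qquad q(\lambda)=h(\lambda)\min\{1,|\lambda|/\delta\}.$$
Estimate (7) applies to $q$. The intersection of the kernels of $\mathbf S$ and $\mathbf S'$ has codimension at most $2b$ in each, so the two kernel projections differ by at most $4b$ in squared Frobenius norm.

Finally, $|q_0|\le\sqrt2|\tilde f|$ for $\tilde f=f_\delta-\mathbb 1_{\{0\}}$. We have $\|\sqcap\tilde f(\mathbf S')\|_F^2=\mathcal N(\delta)$ and $\|\tilde f(\mathbf S)-\tilde f(\mathbf S')\|_F^2\lesssim b$. Thus $\|\sqcap q_0(\mathbf S)\|_F^2$ and $\|\sqcap q_0(\mathbf S')\|_F^2$ are both $\lesssim\mathcal N(\delta)+b$. ∎

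#### A.1.3. Upper Bound

The adjacency matrix $\mathbf P$ of the path on $B$ nodes has eigenvalues and eigenvectors
$$E_j=2\cos\kappa_j,\qquad \mathbf e_j(x)=\sqrt{\tfrac2{B+1}}\,\sin\kappa_jx,\qquad\kappa_j=\tfrac{j\pi}{B+1}.$$
Hence $\mathbf G_n$ has eigenvalue $E_j-E_k$ on $\mathbf e_j\otimes\mathbf e_{B+1-k}$, and
$$|E_j-E_k|=4\sin\tfrac{\kappa_j+\kappa_k}2\,\sin\tfrac{|\kappa_j-\kappa_k|}2\gtrsim\big(\sin\kappa_j+|\kappa_j-\kappa_k|\big)|\kappa_j-\kappa_k|.\tag{8}$$
Nonzero eigenvalues thus have modulus $\gtrsim1/n$, so $\mathcal N(n^{-2})\lesssim1$. Apply Proposition A.1 with $b\le4B$, and then (5).

#### A.1.4. Test Filters and Lower Bound

Jackson's theorem [16] approximates $\psi\in C^1[-5,5]$ uniformly by a polynomial of degree at most $d$ with error $\lesssim\|\psi'\|_\infty/d$. Applying it to $g'$ and integrating gives the following fact.

**(J)** If $g\in C^2[-5,5]$ satisfies $|g|\le1/2$ and $|\lambda g'|\le1/2$, and $0<\xi\le1/10$, then some $h\in\mathcal H_K$ with $K\lesssim1+\|g''\|_\infty/\xi$ satisfies $|h-g|\le\xi$.

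Fix a smooth $\omega:\mathbb R\to[0,1]$ that equals one on $[-\frac14,\frac14]$, vanishes outside $(-\frac12,\frac12)$, and has $|\omega'|\le5$. For $N\ge1$, $\Lambda\ge5$ and a finite set $\mathcal I$ of positive integers, let
$$g(\lambda)=\frac12\sum_{i\in\mathcal I}\omega\big(2i+\Lambda^{-1}\log(N|\lambda|)\big),\qquad g(0)=0.\tag{9}$$
This function meets the conditions of (J), and $\|g''\|_\infty\lesssim N^2e^{(4\max\mathcal I+1)\Lambda}$.

If $\min\{K,B\}$ is below a fixed constant, the filter $h(\lambda)=\lambda/5$ proves the lower bound, since $\mathcal E(h)=4B/25$ when $Q_n$ is interior to $Q_m$. Otherwise take $N=1$, $\Lambda=5$ and $\mathcal I=\{1,\dots,J\}$, where $J=\lfloor c\log\min\{K,B\}\rfloor$ and $c$ is small. Put $\delta_i=e^{-10i}\ge1/B$. By (J), some $h\in\mathcal H_K$ is at least $0.4$ on every $[\delta_i,2\delta_i]$ and at most $0.1$ on every $[20\delta_i,21\delta_i]$.

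Let $Q_m$ contain all nodes within $\deg h$ hops of $Q_n$. Let $c_v$, $v\in\mathbb Z^2$, be the Fourier coefficients of $F(k_1,k_2)=h(2\cos k_1+2\cos k_2)$. Keeping only the columns outside $Q_n$ gives
$$\frac{\mathcal E(h)}B\ge\sum_v|c_v|^2\min\{|v_1|,B\}\gtrsim\iiint_{1/B\le|k_1-k_1'|\le1}\frac{|F(k_1,k_2)-F(k_1',k_2)|^2}{|k_1-k_1'|^2}\,dk_1\,dk_1'\,dk_2,$$
with all variables in $(0,\pi)$. The second step uses Parseval's identity and $\int_{1/B}^1|e^{\mathrm itv_1}-1|^2t^{-2}dt\lesssim\min\{|v_1|,B\}$.

Fix $k_2$ with $|\cos k_2|\le1/2$. The preimages in $k_1$ of the two intervals at scale $i$ have lengths $\asymp\delta_i$, and their points are between $9\delta_i$ and $20\delta_i$ apart. Each $i$ therefore contributes $\gtrsim1$ to the integral, on disjoint sets. Hence $\mathcal E(h)\gtrsim BJ$. ∎

### A.2. Proof of Theorem 2

Comparison with an integral gives, for $t>0$,
$$\sum_{j=1}^B\min\{1/\sin\kappa_j,\ t^{-1/2}\}\lesssim B\log(2+1/t).\tag{10}$$
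By (8), for each $j$ there are $\lesssim1+B\min\{t/\sin\kappa_j,\sqrt t\}$ indices $k$ with $|E_j-E_k|\le t$. Thus $\mathbf G_n$ has $\lesssim B+nt\log(2+1/t)$ eigenvalues in $[-t,t]$.

Let $\mathbf v$ be a unit eigenvector of $\mathbf G_n$ with eigenvalue $\mu$. Then $\|(\mathbf S_n-\mu)\mathbf v\|\le4\varepsilon$. Inequality (6), which also holds with $\delta=0$, gives
$$\|(h(\mathbf S_n)-h(\mathbf G_n))\mathbf v\|\lesssim\min\{1,\varepsilon/|\mu|\}.$$
Summing the squares over dyadic ranges of $|\mu|$ gives $\lesssim B+n\varepsilon\log(1/\varepsilon)$. The upper bound follows as in (5).

For the lower bound, give the horizontal links gain $1+\varepsilon$ and the vertical links gain one. The eigenvectors are unchanged, and $E_j-E_k$ moves to $E_j-E_k+\varepsilon E_j$. By (J), choose $h\in\mathcal H_\infty$ within $0.01$ of $\frac12\varepsilon^2/(\varepsilon^2+\lambda^2)$. Its value changes by at least $0.1$ for each pair with $j\le B/3$ and $|E_j-E_k|\le\varepsilon/4$.

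Taking $k=j$ gives $\gtrsim B$ such pairs, which suffices if $\varepsilon n<1$. Otherwise, use $|E_j-E_k|\le2\pi^2j(j-k)/n$ for $k\le j$. For $\sqrt\varepsilon B\le j\le B/3$, every $k$ with $0\le j-k\le\varepsilon n/(80j)$ qualifies. Summing over $j$ gives $\gtrsim n\varepsilon\log(1/\varepsilon)$ pairs. ∎

### A.3. Proof of Theorem 3

#### A.3.1. Small Eigenvalues of Perturbed Grids

For $\lambda\neq0$ and $0<\delta<\eta$,
$$\frac{\delta^2}{\delta^2+\lambda^2}\log\frac\eta\delta\le\int_\delta^\eta\frac{t\,dt}{t^2+\lambda^2}\le\log\frac{|\mathrm i\eta-\lambda|}{|\lambda|}.\tag{11}$$

**Proposition A.2.** *Let $\eta=\max\{\varepsilon,1/B\}$ and $U=n\eta\log(1/\eta)$. For every $\varepsilon$-grid and every $\gamma>0$,*
$$\mathcal N(\eta e^{-\gamma})\lesssim B+U/\gamma .$$

*Proof.* We bound a regularized determinant from above and a minor from below.

*The exact grid.* Diagonalizing the vertical direction turns $\mathrm i\eta-\mathbf G_n$ into the direct sum of the matrices $z_k-\mathbf P$, where $z_k=\mathrm i\eta-E_k$. Put $w_k=\min\{1/\sin\kappa_k,\eta^{-1/2}\}$. By (10), $\sum_kw_k\lesssim B\log(1/\eta)$.

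Write $z=\zeta+\zeta^{-1}$ with $|\zeta|>1$. At $z=\mathrm it-E_k$,
$$|\zeta-\zeta^{-1}|^2=|z^2-4|\ge\max\{4\sin^2\kappa_k,\ 2t\}.$$
We have $d\log\zeta/dz=(\zeta-\zeta^{-1})^{-1}$. Also $|\zeta|\to1$ as $t\to0$, because $|E_k|<2$. Integrating in $t$ and using $\operatorname{Im}z\le|\zeta|-|\zeta|^{-1}$, we obtain at $z=z_k$
$$\eta/3\le\log|\zeta|\le2\eta w_k,\qquad|\zeta-\zeta^{-1}|^{-1}\le w_k.$$

The path on $j$ nodes has characteristic polynomial $d_j=(\zeta^{j+1}-\zeta^{-j-1})/(\zeta-\zeta^{-1})$. Therefore
$$\log|\det(\mathrm i\eta-\mathbf G_n)|\le\sum_k\big(2(B+1)\eta w_k+\log(2w_k)\big)\lesssim U.$$
For $x\le x'$, the $(x,x')$ entry of $(z_k-\mathbf P)^{-1}$ is $d_{x-1}d_{B-x'}/d_B$. Its modulus is $\lesssim w_k$, because $|\zeta|^{-2B}\le e^{-2/3}$. Since $\|\mathbf e_k\|_\infty^2\le2/B$, all entries of $\mathbf R=(\mathrm i\eta-\mathbf G_n)^{-1}$ have modulus $\lesssim\log(1/\eta)$. In particular,
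$$\|\mathbf R\|_F^2=|\operatorname{Im}\operatorname{tr}\mathbf R|/\eta\lesssim n\log(1/\eta)/\eta.$$

*The perturbation.* The matrix $\mathbf W=\mathbf S_n-\mathbf G_n$ has at most $4n$ nonzero entries, each of modulus at most $\varepsilon$, and $\|\mathbf W\|\le4\varepsilon$. Applying $\log s\le s-1$ to the squared singular values of $\mathbf I-\mathbf R\mathbf W$ gives
$$\log|\det(\mathbf I-\mathbf R\mathbf W)|\le|\operatorname{tr}\mathbf R\mathbf W|+\tfrac12\|\mathbf R\mathbf W\|_F^2\lesssim U.$$
Hence $\log|\det(\mathrm i\eta-\mathbf S_n)|\lesssim U$.

*The minor.* Take the rows $(x,y)$ and the columns $(x+1,y)$ of $\mathbf S_n$ with $1\le x<B$. This submatrix is triangular, with the horizontal gains on its diagonal. A minor of size $n-B$ is at most the product of the $n-B$ largest singular values. Ordering the eigenvalues by decreasing modulus, we get $\prod_{j\le n-B}|\lambda_j|\ge(1-\varepsilon)^n$. Since $|\mathrm i\eta-\lambda_j|\ge\eta$ for the other $B$ eigenvalues,
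$$\sum_{j\le n-B}\log\frac{|\mathrm i\eta-\lambda_j|}{|\lambda_j|}\le\log|\det(\mathrm i\eta-\mathbf S_n)|+B\log\frac1\eta+2\varepsilon n\lesssim U.$$
Now apply (11). The other $B$ eigenvalues contribute at most $B$ to $\mathcal N$. ∎

Propositions A.1 and A.2 give $\mathcal E(h)\lesssim B\log(1/\eta)+B\gamma+U/\gamma$. Choose $\gamma=\sqrt{U/B}$. Together with $\mathcal E(h)\lesssim B\log K$ and (5), this proves (1).

#### A.3.2. Small Singular Values of the Extremal Network

For an integer interval $I=(a,a']$ and $\kappa\in(0,\pi)$, let
$$\mathbf H_{\kappa,I}=e^{\phi}(\mathbf P-2\cos\kappa)e^{-\phi},$$
where $\mathbf P$ is now the path on $I$. Put $\theta=10^{-6}$ and
$$\mathcal J_i(\rho)=\{s>0:\ |2i+\Lambda^{-1}\log(Ns)|\le\rho\}.$$

**Proposition A.3.** *There is an absolute constant $\Lambda_0\ge8$ such that the following hold for $\Lambda\ge\Lambda_0$ and $1\le i\le(T-1)/2$.*

*(a) Suppose that $\sin\kappa\ge\theta$, $0\le a\le p_{i-1}$, and $Mp\le a'\le Mp+p_i$ for an integer $M\ge1$. Then $\mathbf H_{\kappa,I}$ has exactly one singular value in $\mathcal J_i(3/4)$, and it lies in $\mathcal J_i(1/8)$.*

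*(b) If $\sin\kappa\ge\theta$, then for every $I$ at most 9 singular values lie in $\mathcal J_i(3/4)$.*

*(c) For every $\kappa$ and every $I$ with $|I|\ge p$, at most $10T|I|/p$ singular values are below $N^{-2}$.*

*Proof.* Extend $u:I\to\mathbb R$ by zero, and for $x\in I$ put
$$\mathcal Du(x)=u(x+1)-2\cos\kappa\,u(x)+u(x-1).$$
The singular values $s_1\le s_2\le\cdots$ are the min–max values of $\|e^\phi\mathcal Du\|/\|e^\phi u\|$.

(a) Call hill $j$ *high* if $j>i$ and *low* otherwise. The interval contains $M(T-i)$ high hills. With $q=2M(T-i)$, we claim that
$$Ns_q\lesssim e^{-(2i+1)\Lambda},\qquad Ns_{q+1}\asymp e^{-2i\Lambda},\qquad Ns_{q+2}\gtrsim e^{-(2i-1)\Lambda}.\tag{12}$$
The constants do not depend on $\Lambda$, so (12) implies (a) for large $\Lambda_0$.

*Upper bounds in (12).* On a high hill $j$, let $\chi(x)$ be the minimum of $1$ and $N^{-1}$ times the distance from $x$ to the nearer end site of the hill. Set $\chi=0$ elsewhere. Take $u=\chi\psi$ with $\psi(x)=A\sin(\kappa x+\vartheta)$. These functions form a two-dimensional space, and
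$$\mathcal Du(x)=(\chi(x+1)-\chi(x))\psi(x+1)+(\chi(x-1)-\chi(x))\psi(x-1).$$
This has modulus at most $2|A|/N$. It is supported in the hill, within distance $N+1$ of its ends. Both ends lie at least $(2i+1)\Lambda$ below the summit; for $j=T$ this uses $T\ge2i+1$. Hence
$$\|e^\phi\mathcal Du\|\lesssim|A|N^{-1/2}e^{(j-2i-1)\Lambda}.$$
On the other hand, $\psi(x)^2+\psi(x+1)^2\ge\theta^2A^2/2$. The sites within distance $N$ of the summit therefore give $\|e^\phi u\|\gtrsim|A|N^{1/2}e^{j\Lambda}$. Different hills have disjoint supports for both $u$ and $\mathcal Du$. This proves the bound on $s_q$.

There is one more test function. Take
$$u(x)=\min\{1,(p_i-x)/N\}\,\sin\kappa(x-a)\qquad\text{on }(a,p_i],$$
and zero elsewhere. The sine vanishes at $a$, so no cutoff is needed at the window boundary. Thus $\mathcal Du$ is supported near the right end of hill $i$, which lies $2i\Lambda$ below the summit of that hill. The summit is in $I$, and the same computation gives a quotient $\lesssim N^{-1}e^{-2i\Lambda}$. The supports are again disjoint from the previous ones, which proves the upper bound on $s_{q+1}$.

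*Lower bounds in (12).* Require $u=0$ on the summit of every high hill. These are $q$ linear conditions. If $u(c)=u(c+1)=0$, then
$$u(x)=\sum_{c<x'<x}\frac{\sin\kappa(x-x')}{\sin\kappa}\,\mathcal Du(x')\qquad(x>c),\tag{13}$$
and the mirror formula holds to the left. Partition $I$ into segments, each traversed away from a high summit:

- Each run of a high hill is traversed downhill.
- The descending run of each hill $T$ is continued to the right through the following low hills, as far as they lie in $I$.
- The ascending run of the first hill $i+1$ is continued to the left through $(a,p_i]$.

On each segment, (13) expresses $e^\phi u$ in terms of $e^\phi\mathcal Du$. The kernel is bounded by $\theta^{-1}e^{\phi(x)-\phi(x')}$ and is supported on pairs in which $x'$ is visited before $x$.

Pairs in a common run traversed downhill contribute an operator of norm at most $\theta^{-1}\sum_{t\ge1}e^{-t/N}\le N/\theta$. For all other pairs, $x$ lies in a low hill. Summing geometric series over the low hills of the segment gives $\sum_xe^{2\phi(x)}\lesssim Ne^{2i\Lambda}$.

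On a rightward segment, the points $x'$ in these other pairs precede the descending run of hill $i$. Hence $\sum_{x'}e^{-2\phi(x')}\lesssim Ne^{2(i-1)\Lambda}$, and this part of the kernel has Frobenius norm $\lesssim Ne^{(2i-1)\Lambda}$. On the one segment continued to the left, $\sum_{x'}e^{-2\phi(x')}\lesssim Ne^{2i\Lambda}$, and the Frobenius norm is $\lesssim Ne^{2i\Lambda}$.

Summing squares over the segments gives $\|e^\phi u\|\lesssim Ne^{2i\Lambda}\|e^\phi\mathcal Du\|$. This is the lower bound on $s_{q+1}$.

Now add the single condition $u(a+1)=0$. Since $u(a)=0$, the stretch $(a,p_i]$ can be traversed to the right as a separate segment. Every kernel then has norm $\lesssim Ne^{(2i-1)\Lambda}$, which gives the bound on $s_{q+2}$.

(b) Enclose $I$ in an interval of whole periods, to which (a) applies. Cutting the two links at the ends of $I$ is a perturbation of rank at most four, and it leaves $\mathbf H_{\kappa,I}$ as a direct summand. It changes the number of singular values below any threshold by at most four, and the number in an interval by at most eight.

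(c) On $M$ whole periods, require $u=0$ on all $MT$ summits, and traverse every run downhill. In (13), use $|\sin\kappa t/\sin\kappa|\le t$ and $\sum_{t\ge1}te^{-t/N}\le N^2$. It follows that at most $2MT$ singular values are below $N^{-2}$. Enclose $I$ in $M\le3|I|/p$ periods and cut as in (b). ∎

#### A.3.3. Lower Bound

Assume $\sqrt{\varepsilon B}\ge C_0\log n$. Take $N=2/\varepsilon$, and choose $\Lambda\in[\Lambda_0,\Lambda_0+1]$ with $\Lambda N$ an even integer. Let $T$ be the largest integer with $p\le B$, so that $T\asymp\sqrt{\varepsilon B}$. Let $g$ be the function (9) with $\mathcal I=\{i:T/4\le i\le(T-1)/2\}$. For large $C_0$,
$$|\mathcal I|\ge T/5,\qquad B-p\le p/40,\qquad p_{i-1}\ge p/20\quad(i\in\mathcal I),$$
and $g$ is supported in $|\lambda|<N^{-2}$. We use the randomly shifted network (4).

*Separation of variables.* Split a window by the parity of $x+y$, and let $\mathbf C$ be the even-by-odd block of $\mathbf G_n$. The corresponding block of $\mathbf S_n$ is $e^\phi\mathbf Ce^{-\phi}$ for one vertical shift and $e^{-\phi}\mathbf Ce^{\phi}$ for the other. Up to transposition, these are the two blocks of $e^\phi\mathbf G_ne^{-\phi}$.

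The eigenvalue moduli for the two shifts together are therefore the singular values of $e^\phi\mathbf G_ne^{-\phi}$, each taken twice. Diagonalizing the vertical direction turns this matrix into $\bigoplus_k\mathbf H_{\kappa_k,(a,a+B]}$, where $a$ is uniform on $\{0,\dots,p-1\}$. The same description holds for $Q_m$.

*The small window.* With probability at least $1/40$ we have $a\le p/40$. Proposition A.3(a) then applies with $M=1$ to every $i\in\mathcal I$ and to at least $B/2$ values of $k$. The expected fraction of eigenvalues of $\mathbf S_n$ at which $g=1/2$ is thus
$$\nu_n\ge\frac{T}{400B}.$$

*The large window.* Let $B'\ge10^6B$. At most $2\theta B'$ vertical frequencies have $\sin\kappa<\theta$. Use part (c) for these and part (b) for the others. The expected fraction of eigenvalues of $\mathbf S_m$ at which $g\ne0$ is
$$\nu_m\le\frac{9T}{B'}+\frac{20\theta T}p\le3\cdot10^{-5}\,\frac TB.$$

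*The losses.* With white input and target $\mathbf 0$, the loss of $g$ is the expected average of $g^2$ over the eigenvalues. Hence $\mathcal L_n\ge\nu_n/4$ and $\mathcal L_m\le\nu_m/4$. With target $\mathbf x$, it is the expected average of $(1-g)^2$. Hence $\mathcal L_n\le1-\frac34\nu_n$ and $\mathcal L_m\ge1-\frac34\nu_m$.

Apply (J) with $\xi=1/n$. This changes each loss by at most $4/n$ and gives $h\in\mathcal H_K$ with $\log K\lesssim T+\log n\lesssim\sqrt{\varepsilon B}$. Since $T/B\asymp\sqrt\varepsilon\,n^{-1/4}$, this proves (3).

*The gap.* Take $B'=10^6B$ and target $\mathbf 0$, and tile $Q_m$ by windows of side $B$. By averaging, some tile satisfies $\mathbb E\|\sqcap h(\mathbf S_m)\|_F^2\le n\mathcal L_m$. By stationarity, that tile also satisfies $\mathbb E\|h(\mathbf S_n)\|_F^2=n\mathcal L_n$. The triangle inequality gives
$$\mathbb E\,\mathcal E(h)\ge n\big(\sqrt{\mathcal L_n}-\sqrt{\mathcal L_m}\big)^2\gtrsim BT.\tag{14}$$
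Some shift therefore has $\Delta\gtrsim\sqrt{\varepsilon B}/B$.

For general $\varepsilon$ and $K$, put $t=\min\{\sqrt{\varepsilon B},(\log K)/C_0\}$. If $t\ge C_0\log n$, apply the construction with $t^2/B\le\varepsilon$ in place of $\varepsilon$ to get $\Delta_L^\star\gtrsim t/B$. Otherwise $t\lesssim\log\min\{K,n\}$. In both cases, combining with Theorem 1 gives $\Delta_L^\star\gtrsim(t+\log\min\{K,n\})/B$, which implies (2). ∎

### A.4. Proof of Theorem 4

The upper bound uses Lück's observation [11]. Up to sign, the product of the nonzero eigenvalues of $\mathbf S_n$ is a nonzero coefficient of an integer polynomial, so it has modulus at least one. Inequality (11) with $\eta=1$ then gives
$$\gamma\,\mathcal N(e^{-\gamma})\le\tfrac12\sum_\lambda\log(1+\lambda^2)\le\tfrac12\operatorname{tr}\mathbf S_n^2=\ell.$$
The case $b=0$ is trivial. Otherwise, use Proposition A.1 with $\delta=e^{-\gamma}$ and $\gamma=1+\sqrt{\ell/b}$, and then (5).

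For the example, take $N=4/\log2$ and a large even $B$. Choose $\Lambda$, $T$ and $g$ as in A.3.3, so that $T\asymp\sqrt B$. Delete the vertical links of (4). By the block argument of A.3.3, the eigenvalue moduli of two consecutive rows are the singular values of $\mathbf H_{\pi/2,I}$, each taken twice.

Multiply all gains by $2^{1/4}$. They become $\sqrt2$ or $1$, except at the pauses of $\phi$, where they equal $2^{1/4}$. Lower these to $1$. In each row, this last change is a diagonal congruence whose entries satisfy $\beta_x\beta_{x+1}=2^{-1/4}$ at pauses and $\beta_x\beta_{x+1}=1$ elsewhere. Consecutive pauses are an odd distance apart, so the jumps of $(-1)^x\log\beta_x$ alternate in sign. We can thus take $2^{-1/4}\le\beta_x\le2^{1/4}$. In total, the ordered singular values change by a factor less than $2\le e^{\Lambda/8}$.

Replace node $(x,y)$ by either one point $(x,3y)$ or two points $(x,3y\pm0.65)$. Switch between the two types exactly across the links of gain $\sqrt2$. Joining points at distance at most $1.2$ gives a unit-disk graph of maximum degree three.

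On signals symmetric within each pair, its adjacency matrix is orthogonally equivalent to the weighted rows just described. On antisymmetric signals it is a union of paths with at most three nodes. Their eigenvalues lie in $\{0,\pm1,\pm\sqrt2\}$, where $g$ vanishes.

Proposition A.3(a) now gives $\gtrsim BT$ eigenvalues with $g=1/2$, in expectation, in a window of $B$ rows and $B$ columns. Part (b) gives at most $9TB'$ eigenvalues with $g\neq0$ in a window of $B'$ rows and $B'$ columns. Fact (J) and the tiling argument for (14) yield $\mathcal E(h)\gtrsim BT\asymp n^{3/4}$ for some shift, where $n=B^2$. Here $b\le4B$ and $\ell\le2n$. ∎

### A.5. Proof of Proposition 3.1

Apply (J) to $\frac12\delta^2/(\delta^2+\lambda^2)$ and let $\delta,\xi\to0$. This gives filters $h\in\mathcal H_\infty$ that converge pointwise to $\frac12\mathbb 1_{\{0\}}$. We take this limit at fixed $n$, always with $Q_m$ containing all nodes within $\deg h$ hops of $Q_n$.

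Let $\mathbf z(x,y)=(-1)^x$, so that $\mathbf G\mathbf z=0$ on the infinite grid. Let $\Pi$ project onto $\ker\mathbf G_n$. The numbers $\langle\mathbf 1,\mathbf e_j\rangle^2/B$ sum to one. They tend to $8/(\pi j)^2$ for odd $j$ and vanish for even $j$. Hence
$$\frac{\|\Pi\mathbf z\|^2}n=\sum_j\frac{\langle\mathbf 1,\mathbf e_j\rangle^4}{B^2}\longrightarrow\sum_{j\text{ odd}}\frac{64}{\pi^4j^4}=\frac23.$$

(a) Take the input $\pm\mathbf z$ with a random sign. The two outputs on $Q_n$ tend to $\pm\mathbf z/2$ and $\pm\Pi\mathbf z/2$, so the gap tends to $1/12$.

(b) Take $\mathbf S=\mathbf D\mathbf G\mathbf D$ with $\mathbf D=\operatorname{diag}(e^{\beta\mathbf z})$ and $\beta=\varepsilon/4$. This is an $\varepsilon$-grid. With first filter $h_1\equiv1$, the first layer has mean $\mathbf 1/\sqrt{2\pi}$.

On signals that depend only on the parity of $x$, the kernel of $\mathbf S$ is spanned by $\mathbf D^{-1}\mathbf z$. The component of $\mathbf 1$ along this vector has root mean square $\sinh\beta/\sqrt{\cosh2\beta}$.

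In the window, $\ker\mathbf S_n=\mathbf D^{-1}\ker\mathbf G_n$. Also $\|\Pi\mathbf 1\|=\frac14\|\Pi(4-\mathbf G_n)\mathbf 1\|\lesssim\sqrt B$. The projection of $\mathbf 1$ onto $\ker\mathbf S_n$ therefore has norm at most
$$e^\beta\|\Pi\mathbf D^{-1}\mathbf 1\|=e^\beta\big(\sqrt{2/3}\,\sinh\beta+o(1)\big)\sqrt n .$$
With second filter $h$, the means of the two signals entering the last ReLU thus differ by $\gtrsim\varepsilon\sqrt n$ in norm. Since $t=\mathrm{ReLU}(t)-\mathrm{ReLU}(-t)$, one of the filters $\pm h$ gives a gap $\gtrsim\varepsilon^2$. ∎
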